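\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}

\title{Sharp stability bounds for sparse high-contrast absorbers\\ in two-photon photoacoustic tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the stability of two-photon photoacoustic tomography depends on the contrast of a sparse absorber. We work in dimensions two and three, with known diffusion and Gr\"uneisen coefficients, and measure all errors in $L^1$. Suppose that the single-photon absorption has a fixed bound, and that the two-photon absorption $\mu$ is at most $b$ and within a fixed $L^1$ distance of a positive constant background. Put $T=\log b$ in the plane and $T=b^{1/3}$ in space. For a fixed, strictly ordered pair of positive illuminations, the best Lipschitz constant for recovering $\mu$ has exact order $T^{(1+\sqrt{17})/2}$ as $b\to\infty$. Adding brighter illuminations does not change this order. Dimming both illuminations by the factor $T$ lowers it to $T^2$, and no family of nonnegative illuminations does better. If the single-photon absorption is also sparse and may reach $b$, the logarithm of the best constant has exact order $\sqrt T$.
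\end{abstract}

\section{Introduction}

Hybrid imaging methods probe a medium with one kind of wave and read the response with another. In photoacoustic tomography (PAT), absorbed light generates ultrasound. An acoustic inversion returns the initial pressure inside the medium, and a second, quantitative, step recovers optical coefficients from this pressure \cite{BU}.

In two-photon PAT (2P-PAT), part of the energy is absorbed in pairs of photons. In the model of \cite{BRZ,RZ}, an illumination $g\ge0$ produces a photon density $u=u_g\ge0$ satisfying
\begin{equation}\label{pde}
-\nabla\cdot(D\nabla u)+\sigma u+\mu u^2=0\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega,
\end{equation}
and the initial pressure is
\begin{equation}\label{data}
\Hc_g=\Gamma\,(\sigma u_g+\mu u_g^2).
\end{equation}
The diffusion coefficient $D$ and the Gr\"uneisen coefficient $\Gamma$ are known throughout this article. The unknowns are the single-photon absorption $\sigma$ and the two-photon absorption $\mu$.

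Ren and Zhang \cite[Proposition 3.2]{RZ} proved that two strictly ordered positive illuminations determine $(\sigma,\mu)$, with Lipschitz stability in $L^\infty$. Lai, Ren and Zhou \cite{LRZ} obtained stability estimates by linearizing at small illuminations. Ren and Zhong \cite[Theorem 3.2]{RZh} gave $L^p$ estimates for the total absorption, including $p=1$. In these results the constants depend in an unspecified way on the bounds for the coefficients.

Gupta, Mishra and Roy \cite{GMR} proposed to reconstruct high-contrast objects with holes and inclusions from only two illuminations. Their method imposes pointwise bounds on $(\sigma,\mu)$, promotes sparsity by penalizing the $L^1$ distance from a known background, and adds an $H^1$ penalty against artifacts. Their experiments use $g_1=1$ and $g_2=2$. A related method for the linear model appears in \cite{DBR}.

This setting raises three questions. How quickly is stability lost as the contrast of a sparse object grows? Do more illuminations help? Does more light help? We answer them with matching upper and lower bounds. Let $b$ be the upper bound on the absorption, and put
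\begin{equation}\label{Tbeta}
T=\begin{cases}\log b,&\Omega\subset\mathbb R^2,\\ b^{1/3},&\Omega\subset\mathbb R^3,\end{cases}
\qquad\qquad \beta=\frac{\sqrt{17}-1}{2}=1.56\ldots
\end{equation}
Suppose that $\sigma$ stays bounded, and that $\mu\le b$ stays within a fixed $L^1$ distance of a positive constant. For fixed $0<g_1<g_2$, the best Lipschitz constants from $L^1$ data to $L^1$ coefficients have the following exact orders as $b\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
Illuminations&Constant for $\sigma$&Constant for $\mu$\\ \hline
$g_1,\ g_2$&$T^{\beta}$&$T^{\beta+1}$\\
all $g\ge\min g_1$&$T^{\beta}$&$T^{\beta+1}$\\
$g_1/T,\ g_2/T$&$T$&$T^2$\\
all $g\ge0$&$T$&$T^2$\\ \hline
\end{tabular}
\end{center}
Thus two illuminations achieve the optimal order, provided that they are dimmed. The gain occurs even though the data error is measured in absolute terms. The reason is saturation: behind a strong two-photon absorber, all bright illuminations produce nearly the same density, and the two terms in \eqref{data} become hard to separate. We also show that if $\sigma$ is sparse and may reach $b$, the logarithms of the best constants have order $\sqrt T$. To our knowledge, the dependence on the contrast had not been determined in either case.

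The pointwise estimates of Grigor'yan and Verbitsky \cite{GV} give the right lower bound for a single solution of \eqref{pde}. Our main new estimate is a sharp lower bound for the \emph{difference} of two solutions. An elementary comparison gives such a bound with $2$ in place of $\beta$. We reach $\beta$ through a weighted energy identity, and we construct graded shells which show that it cannot be lowered.

Section \ref{sec:problem} formulates the problem and states the theorems. Section \ref{sec:theory} proves the upper bounds in the table, and Section \ref{sec:media} constructs the media that attain them. Section \ref{sec:single} treats high contrast in $\sigma$, and Section \ref{sec:concl} contains conclusions.

\section{A stability problem}\label{sec:problem}

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain, and let $D\in W^{1,\infty}(\Omega)$ with $\inf D>0$. We assume that $\Gamma$ lies between two positive constants. Division by $\Gamma$ changes $L^1$ norms by bounded factors, so we take $\Gamma=1$.

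An \emph{illumination} is a nonnegative Lipschitz function on $\partial\Omega$. For $\tau\ge0$, let $\Gc_\tau$ be the family of all illuminations $g\ge\tau$. A \emph{medium} is a pair $(\sigma,\mu)$ of nonnegative functions in $L^\infty(\Omega)$. Problem \eqref{pde} has a unique nonnegative solution $u_g\in H^1(\Omega)\cap C(\overline\Omega)$. It obeys the comparison principle, is at most $\max g$, and is positive on $\overline\Omega$ if $g>0$; see \cite[Section 2]{RZ} and \cite[Chapter 8]{GT}.

Fix constants $0<\sigma_0<b_\sigma$, $\mu_0>0$ and $S>0$. We consider the classes of media
\begin{align*}
\Ac_b&=\{(\sigma,\mu):\ \sigma\le b_\sigma,\ \ \mu\le b,\ \ \|\mu-\mu_0\|_1\le S\},\\
\Bc_b&=\{(\sigma,\mu):\ \sigma\le b,\ \ \mu\le b,\ \ \|\sigma-\sigma_0\|_1\le S,\ \ \|\mu-\mu_0\|_1\le S\}.
\end{align*}
For a class $\Ac$ and a family $\Fc$ of illuminations, let $K_\mu(\Ac,\Fc)$ be the least constant $K$ such that
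\[
\|\mu-\tilde\mu\|_1\le K\sup_{g\in\Fc}\|\Hc_g-\tilde\Hc_g\|_1
\qquad\text{for all }(\sigma,\mu),(\tilde\sigma,\tilde\mu)\in\Ac,
\]
with the value $\infty$ if there is none. Define $K_\sigma(\Ac,\Fc)$ in the same way. Enlarging $\Fc$ cannot increase these constants.

Fix illuminations $0<g_1<g_2$ and put $\Fc_\tau=\{\tau g_1,\tau g_2\}$. The positive constants $c,C,b_0$ depend only on the quantities fixed in this section. In particular, they do not depend on $b$, on $\tau$, on the medium, or on a varying illumination $g$. We always assume $b\ge b_0$, and $T,\beta$ are given by \eqref{Tbeta}.

\begin{theorem}[Upper bounds]\label{th:upper}
For $1/T\le\tau\le1$,
\[
K_\sigma(\Ac_b,\Fc_\tau)\le C\,T(\tau T)^{\beta-1},\qquad
K_\mu(\Ac_b,\Fc_\tau)\le C\,T^2(\tau T)^{\beta-1}.
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{th:lower}
For $0\le\tau\le1$,
\[
K_\sigma(\Ac_b,\Gc_\tau)\ge c\,T(1+\tau T)^{\beta-1},\qquad
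K_\mu(\Ac_b,\Gc_\tau)\ge c\,T^2(1+\tau T)^{\beta-1}.
\]
\end{theorem}

Since $\Fc_\tau\subset\Gc_{\tau'}$ for $\tau'=\tau\min(1,\min g_1)$, Theorem \ref{th:upper} is sharp over its whole range of $\tau$. The table in the introduction follows from the two theorems and monotonicity in $\Fc$.

\begin{theorem}[High single-photon contrast]\label{th:single}
For $K=K_\sigma$ and for $K=K_\mu$,
\[
e^{c\sqrt T}\le K(\Bc_b,\Gc_0)\le K(\Bc_b,\Fc_1)\le e^{C\sqrt T}.
\]
\end{theorem}

\section{Theory of the stability problem}\label{sec:theory}

We first recall some linear theory. Write $L_A=-\nabla\cdot A\nabla$, where $A$ is a scalar function with $c\le A\le C$. Let $G_A$ denote both the symmetric Dirichlet Green function of $L_A$ in $\Omega$ and its integral operator. Put $\Phi(r)=1/r$ if $n=3$, and $\Phi(r)=\log(2\operatorname{diam}\Omega/r)$ if $n=2$. The estimates of Littman, Stampacchia and Weinberger \cite{LSW}, with domain monotonicity, give
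\begin{equation}\label{green}
0\le G_A(x,y)\le C\,\Phi(|x-y|).
\end{equation}
They also give $G_A(x,x_0)\ge c\,\Phi(|x-x_0|)$ on a fixed small ball about a fixed point $x_0\in\Omega$. The constants depend on $A$ only through its two bounds.

If $L_D\rho+q\rho=0$ with $0\le q\le C$ and fixed positive boundary values, then $c\le\rho\le C$ by comparison. For such $\rho$ we have the ground state identity
\begin{equation}\label{ground}
(L_D+q)(\rho y)=\rho^{-1}L_Ay,\qquad A=D\rho^2.
\end{equation}
Finally, put $p=3$ if $n=3$, and $p=\log b$ if $n=2$. The Sobolev and Trudinger inequalities \cite[Chapter 7]{GT} give
\begin{equation}\label{sob}
\|F\|_{2p}^2\le Cp\,\|\nabla F\|_2^2,\qquad \|F\|_6\le C\|\nabla F\|_2,\qquad F\in H_0^1(\Omega).
\end{equation}

Sparsity enters through the following lemma. Constants may depend on the number $M$, which is fixed in each application.

\begin{lemma}\label{lem:pot}
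Suppose that
\begin{equation}\label{sparse}
0\le m\le Mb,\qquad \|m\|_1\le M.
\end{equation}
Then $\|G_Am\|_\infty\le CT$, and $\|G_A(mF^2)\|_\infty\le CT^2\|\nabla F\|_2^2$ for all $F\in H_0^1(\Omega)$.
\end{lemma}

\begin{proof}
We have $\|m\|_{p/(p-1)}\le Mb^{1/p}$ and $p\,b^{1/p}\le3T$. Hence \eqref{sob} gives $\int mF^2\le CT\|\nabla F\|_2^2$.

Fix $x\in\Omega$. Let $r=1/T$ if $n=3$, and $r=1/b$ if $n=2$. Outside $B_r(x)$ we have $G_A(x,\cdot)\le CT$, so this region contributes at most $CT$ and $CT^2\|\nabla F\|_2^2$ to the two potentials. On $B_r(x)\cap\Omega$, \eqref{green} gives
\[
b\,\|G_A(x,\cdot)\|_{L^1}\le CT,\qquad b\,\|G_A(x,\cdot)\|_{L^{3/2}}\le CT^2.
\]
Since $m\le Mb$ and $\|F^2\|_3\le C\|\nabla F\|_2^2$, the remaining contributions satisfy the same bounds.
\end{proof}

\subsection{Separation of two photon densities}

The next lemma is the main estimate. It compares a solution $v$ of the nonlinear equation with a solution $z$ of the equation linearized at $v$.

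\begin{lemma}\label{lem:gap}
Let $m$ satisfy \eqref{sparse} and let $1/T\le\tau\le1$. Let $v,z$ be the positive solutions of
\[
L_Av+\tau mv^2=0,\qquad L_Az+2\tau mvz=0,\qquad v=z=1\ \text{ on }\partial\Omega.
\]
Then $v\ge c(\tau T)^{-1}$ and $z\ge c(\tau T)^{1-\beta}v$ in $\Omega$.
\end{lemma}

\begin{proof}
Both functions are continuous on $\overline\Omega$ with values in $(0,1]$. The identities below therefore follow from the chain rule, and hold against test functions in $H^1_0\cap L^\infty$.

\emph{Step 1: the bound for $v$.} This is the substitution argument of \cite{GV}. We have $L_A(1/v)=\tau m-2A|\nabla v|^2/v^3\le\tau m$. By Lemma \ref{lem:pot} and $\tau T\ge1$, there is a constant $C_1\ge1$ with
\begin{equation}\label{vlow}
1/v\le1+\tau G_Am\le\lambda,\qquad \lambda:=C_1\tau T.
\end{equation}

\emph{Step 2: a weighted energy estimate.} Put $\phi=-\log v$ and $\psi=-\log z$. Then
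\[
L_A\phi=\tau mv-A|\nabla\phi|^2,\qquad L_A\psi=2\tau mv-A|\nabla\psi|^2.
\]
The function $f=\psi-2\phi$ thus satisfies an equation that does not contain $m$:
\begin{equation}\label{feq}
L_Af=A\,(2|\nabla\phi|^2-|\nabla\psi|^2).
\end{equation}
Testing the equation for $z$ with $1/z-1$, as in Moser's logarithmic estimate \cite{Mo}, gives
\[
\int_\Omega A|\nabla\psi|^2=2\tau\int_\Omega mv(1-z)\le2M\tau.
\]
Define
\[
\varepsilon=2-\beta,\qquad k=\frac{2\beta+1}{\varepsilon},\qquad s=\varepsilon\log\lambda,\qquad
\chi=\psi-(2\beta-2)\phi,\qquad \eta=v^{2\beta}e^{k\min(\chi,s)}.
\]
Since $s\ge0$, we have $\eta-1\in H_0^1\cap L^\infty$. Testing \eqref{feq} with $\eta-1$ yields
\begin{equation}\label{energy}
\int_\Omega A\Big[\nabla f\cdot\nabla\eta+\eta\,(|\nabla\psi|^2-2|\nabla\phi|^2)\Big]
=\int_\Omega A\,(|\nabla\psi|^2-2|\nabla\phi|^2)\le2M\tau.
\end{equation}
Let $N=\nabla\psi-\beta\nabla\phi$. Then
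\[
\nabla f=N-\varepsilon\nabla\phi,\qquad \nabla\chi=N+\varepsilon\nabla\phi,\qquad
\nabla\eta=\eta\,\big(-2\beta\nabla\phi+k\mathbf 1_{\{\chi<s\}}\nabla\chi\big).
\]
The bracket in \eqref{energy} therefore equals
\[
\eta\Big(|N|^2+(4\beta-2-\beta^2)|\nabla\phi|^2+k\mathbf 1_{\{\chi<s\}}\big(|N|^2-\varepsilon^2|\nabla\phi|^2\big)\Big).
\]
The equation $\beta^2+\beta=4$ is equivalent to $4\beta-2-\beta^2=k\varepsilon^2$. So the bracket equals $(1+k)\eta|N|^2\ge0$ on $\{\chi<s\}$, and it equals $\eta(|N|^2+k\varepsilon^2|\nabla\phi|^2)$ on $\{\chi\ge s\}$. On the latter set, \eqref{vlow} gives $\eta=\lambda^{2\beta+1}v^{2\beta}\ge\lambda^3v^2$. We conclude that
\begin{equation}\label{tail}
\int_{\{\chi\ge s\}}v^2\big(|\nabla\phi|^2+|\nabla\psi|^2\big)\le C\tau\lambda^{-3}.
\end{equation}

\emph{Step 3: the pointwise bound.} Put
\[
\omega=\log(v/z)-(\beta-1)\log\lambda,\qquad F=v\min(\omega_+,1)\in H_0^1(\Omega).
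\]
We have $2\beta-3>0$ and $\phi\le\log\lambda$. At a point where $\omega>0$, it follows that
\[
\chi=(\psi-\phi)-(2\beta-3)\phi>(\beta-1)\log\lambda-(2\beta-3)\log\lambda=s.
\]
Since $|\nabla F|\le v\,(2|\nabla\phi|+|\nabla\psi|)\mathbf 1_{\{\omega>0\}}$, estimate \eqref{tail} gives $\|\nabla F\|_2^2\le C\tau\lambda^{-3}$. By Lemma \ref{lem:pot}, the function $J=\tau G_A(mF^2)$ satisfies
\[
0\le J\le C\tau^2T^2\lambda^{-3}\le C/\lambda.
\]
The product rule and the equations for $v,\phi,\psi$ give
\[
L_A\big(v(\omega-1)\big)=\tau mv^2(2-\omega)-Av|\nabla\omega|^2.
\]
Where $v(\omega-1)>J$, we have $\omega>1$ and $F=v$. There the right side is at most $\tau mF^2=L_AJ$. Also $v(\omega-1)<0$ on $\partial\Omega$. Testing with $(v(\omega-1)-J)_+$ shows that $v(\omega-1)\le J$ in $\Omega$. By \eqref{vlow}, $\omega\le1+\lambda J\le C$. This says that $v/z\le C\lambda^{\beta-1}$.
\end{proof}

\begin{remark}
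The function $v^2$ is a subsolution of the equation for $z$. Hence $z\ge v^2\ge v/\lambda$. This is the elementary bound mentioned in the introduction.
\end{remark}

\subsection{Stability of the reconstruction}

Write $u_j=u_{\tau g_j}$ and $\Hc_j=\Hc_{\tau g_j}$. The next lemma tracks the constants in the direct inversion of \cite{RZ}.

\begin{lemma}\label{lem:alg}
Let $0<\tau\le1$ and $P,Q>0$. Suppose that $u_2\ge1/P$ and $u_2-u_1\ge u_2/Q$ for each of two media $(\sigma,\mu)$ and $(\tilde\sigma,\tilde\mu)$. Put $d=|\Hc_1-\tilde\Hc_1|+|\Hc_2-\tilde\Hc_2|$. Then
\[
\|\sigma-\tilde\sigma\|_1+\frac{\|\mu-\tilde\mu\|_1}{P}
\le CQ\Big(P+P\|G_D(\sigma+\tilde\sigma)\|_\infty+\|G_D(\mu+\tilde\mu)\|_\infty\Big)\|d\|_1.
\]
\end{lemma}

\begin{proof}
For $c=\min(g_1/g_2)<1$, the function $cu_2$ is a subsolution of \eqref{pde}. Thus $cu_2\le u_1\le u_2$, and likewise for the second medium. From $L_D(u_j-\tilde u_j)=\tilde\Hc_j-\Hc_j$ we get $|u_j-\tilde u_j|\le G_Dd$. Put
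\[
e_j:=(\sigma-\tilde\sigma)u_j+(\mu-\tilde\mu)u_j^2
=\Hc_j-\tilde\Hc_j-\big(\tilde\sigma+\tilde\mu(u_j+\tilde u_j)\big)(u_j-\tilde u_j).
\]
Solving for the two differences gives
\[
\sigma-\tilde\sigma=\frac{u_2e_1/u_1-u_1e_2/u_2}{u_2-u_1},\qquad
\mu-\tilde\mu=\frac{e_2/u_2-e_1/u_1}{u_2-u_1}.
\]
Hence $|\sigma-\tilde\sigma|+u_2|\mu-\tilde\mu|\le CQ(|e_1|+|e_2|)/u_2$. At a point where $\tilde u_2\le u_2$, we have $|e_j|\le d+(\tilde\sigma+2\tilde\mu u_2)G_Dd$, and so
\[
|\sigma-\tilde\sigma|+P^{-1}|\mu-\tilde\mu|
\le CQ\Big(Pd+\big(P(\sigma+\tilde\sigma)+\mu+\tilde\mu\big)G_Dd\Big).
\]
Exchanging the media proves the same inequality at all other points. Now integrate and use the symmetry of $G_D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $(\sigma,\mu)\in\Ac_b$, and let $\rho$ solve $L_D\rho+\sigma\rho=0$ with boundary values $g_2$. Since $\sigma\le b_\sigma$, we have $c\le\rho\le C$. Put $A=D\rho^2$ and $m=\mu\rho^3$. Then \eqref{sparse} holds with a fixed $M$. Let $v,z$ be as in Lemma \ref{lem:gap}. By \eqref{ground}, $u_2=\tau\rho v\ge c/T$.

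The function $\tau\rho z$ is annihilated by $L_D+\sigma+2\mu u_2$ and has boundary values $\tau g_2$. The function $u_2-u_1\ge0$ is annihilated by $L_D+\sigma+\mu(u_1+u_2)$, whose potential is smaller, and its boundary values are at least $c\tau g_2$. Comparison and Lemma \ref{lem:gap} give
\[
u_2-u_1\ge c\tau\rho z\ge c(\tau T)^{1-\beta}u_2.
\]
Moreover $\|G_D\sigma\|_\infty\le C$, and $\|G_D\mu\|_\infty\le CT$ by Lemma \ref{lem:pot}. The theorem follows from Lemma \ref{lem:alg} with $P=CT$ and $Q=C(\tau T)^{\beta-1}$.
\end{proof}

\section{Shielding media for the stability problem}\label{sec:media}

We surround a small core by an absorbing shell, and then perturb the coefficients in the core. The effect on the data is controlled by a standard $L^1$ estimate, as in \cite{BS}.

\begin{lemma}\label{lem:forward}
For any two media and any illumination $g$,
\[
\|\tilde\Hc_g-\Hc_g\|_1\le2\,\big\|(\tilde\sigma-\sigma)u_g+(\tilde\mu-\mu)u_g^2\big\|_1.
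\]
\end{lemma}

\begin{proof}
Let $e$ be the function inside the right norm. Put $w=\tilde u_g-u_g$ and $q=\tilde\sigma+\tilde\mu(u_g+\tilde u_g)\ge0$. Then $\tilde\Hc_g-\Hc_g=qw+e$ and $L_Dw+qw=-e$. Test the last equation with $w/\sqrt{w^2+\epsilon}$ and let $\epsilon\to0$. This gives $\|qw\|_1\le\|e\|_1$.
\end{proof}

\subsection{One-dimensional profiles}

The model for the density is $U=1/t$, for which $U''/U=2/t^2$. Linearization doubles this potential, and $Z''=4Z/t^2$ has the decaying solution $t^{-\beta}$. However, the mass of the absorber corresponds to $\int U''/U^2$, which diverges logarithmically for this model. The next lemma keeps the mass bounded without losing the decay. Its constants are absolute.

\begin{lemma}\label{lem:profile}
For each $R\ge2$ there are positive functions $U\in C^{2,1}([0,\infty))$ and $Z\in C^{1,1}([1,\infty))$ with the following properties.
\begin{enumerate}
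\item[(i)] $U$ is convex and nonincreasing, $U(0)=1$, and $U''=0$ outside $[1/2,2R]$. Also $t^2U''\le CU$ everywhere, and $U''\ge c_0>0$ on $[1,2]$.
\item[(ii)] $1/U(t)-1\le Ct$ and $\int_0^\infty U''/U^2\,dt\le C$. For $t\ge R$ we have $c/R\le U(t)\le C/R$, and $U$ is constant for $t\ge2R$.
\item[(iii)] $Z''\le2(U''/U)Z$ almost everywhere, $Z(3/2)\ge c$, and $Z(t)=Z(R)\le CR^{-\beta}$ for $t\ge R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le t\le R$, write $s=\log t$ and $\ell=\log R$, and let a dot denote $d/ds$. Put
\[
\theta=\left(\frac{(10+s)(10+\ell-s)}{10(10+\ell)}\right)^2,\qquad
\nu=\frac1{(10+s)^2}+\frac1{(10+\ell-s)^2},
\]
and $a=\dot\theta/\theta=2/(10+s)-2/(10+\ell-s)$. Then $\theta\ge1$, with equality at both ends, and
\begin{equation}\label{elem}
\begin{gathered}
\dot a=-2\nu,\qquad |a|\le\tfrac15,\qquad a^2\le4\nu,\qquad \nu\le\tfrac1{50},\\
\dot\nu\le\tfrac15\nu,\qquad 1/\theta\le200\nu,\qquad \int_0^\ell\nu\,ds\le\tfrac15.
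\end{gathered}
\end{equation}
With $\gamma=6/\sqrt{17}$, define
\[
U_0=\theta/t,\qquad Z_0=t^{-\beta}\theta^\gamma\exp\int_0^s\nu.
\]
If a positive function $y$ has $-ty'/y=\alpha(s)$, then $t^2y''/y=\alpha+\alpha^2-\dot\alpha$. For $U_0$ we have $\alpha=1-a$, so
\[
V:=t^2U_0''/U_0=2-3a+a^2-2\nu\in[1,3].
\]
For $Z_0$ we have $\alpha=\beta-\gamma a-\nu\in(0,2)$. Using $\beta^2+\beta=4$, $2\beta+1=\sqrt{17}$ and \eqref{elem}, we obtain
\begin{equation}\label{Zsuper}
\begin{aligned}
t^2Z_0''/Z_0-2V&=\tfrac2{17}a^2+\big(4-\sqrt{17}-2\gamma(1-a)+\nu\big)\nu+\dot\nu\\
&\le\big(\tfrac8{17}-2+\tfrac1{50}+\tfrac15\big)\nu<0.
\end{aligned}
\end{equation}

Next extend $U_0''$ to a nonnegative Lipschitz function on $[0,\infty)$ that vanishes outside $[1/2,3R/2]$. We require that it be at most $3$ on $[1/2,1]$, at most $CR^{-3}$ on $[R,3R/2]$, and that $\int_R^{3R/2}U_0''=|U_0'(R)|$. This is possible because $U_0''(1)\le3$, $U_0''(R)\le3R^{-3}$ and $\frac45\le-R^2U_0'(R)\le\frac65$.

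Integrating twice extends $U_0$ to a convex function. It is constant for $t\ge3R/2$, and hence nonincreasing. Its final value is at least $1/R-\frac R2\cdot\frac65R^{-2}=2/(5R)$. On $[0,1]$ we have $1\le U_0\le C$ and $|U_0'|\le C$.

Set $U=U_0/U_0(0)$. Part (i) and the pointwise claims in (ii) follow from these bounds, $V\in[1,3]$ and $\theta\ge1$. For the integral in (ii), we have
\[
\int_1^R\frac{U_0''}{U_0^2}\,dt=\int_0^\ell\frac V\theta\,ds\le120,
\]
and the two end intervals contribute at most $C$.

Finally, set $Z(t)=Z_0(t)+|Z_0'(R)|\,t$ on $[1,R]$. Then $Z'(R)=0$, and we extend $Z$ by its value at $R$. On $[1,R]$ we have $Z''=Z_0''$ and $Z\ge Z_0\ge t^{-\beta}$. Also $Z(R)\le3Z_0(R)\le6R^{-\beta}$. Together with \eqref{Zsuper}, this proves (iii).
\end{proof}

\subsection{Construction of the media}

We use a Green function as the radial variable, a device familiar from the construction of optimal Hardy weights \cite{DFP}. Fix a small ball $B=B_{r_0}(x_0)$ whose double has closure in $\Omega$. Suppose that $c\le A\le C$ in $\Omega$ and $|\nabla A|\le C$ on the double of $B$. Let $h=G_A(\cdot,x_0)$, with $h(x_0)=\infty$. We need three facts.

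First, if $Y\in C^{1,1}$ is constant for large arguments, then
\begin{equation}\label{chain}
L_AY(h)=-A|\nabla h|^2Y''(h).
\end{equation}
Away from $x_0$ this holds for every locally $C^{1,1}$ function $Y$.

Second, if $f$ is bounded with bounded support, testing $L_Ah=\delta_{x_0}$ with $\int_0^hf$ gives
\begin{equation}\label{coarea}
\int_\Omega f(h)A|\nabla h|^2\,dx=\int_0^\infty f(t)\,dt.
\end{equation}

Third, by \eqref{green}, $\{h\ge t_*/2\}\subset B$ for every sufficiently large constant $t_*\ge1$. On $B\setminus\{x_0\}$, Harnack's inequality and the interior gradient estimate give $|\nabla h|\le Ch/|x-x_0|$. We also have $h\ge c\,\Phi(|x-x_0|)$ there. Hence, for $t_1\ge t_*$,
\begin{equation}\label{grad}
1+\frac{|\nabla h|^2}{h^2}\le\Theta(t_1)\quad\text{on }\{t_*/2\le h\le2t_1\},\qquad
\Theta(t)=\begin{cases}Ce^{Ct},&n=2,\\ Ct^2,&n=3.\end{cases}
\end{equation}
For any fixed $\epsilon>0$, there is a constant $\kappa>0$ such that
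\begin{equation}\label{kappa}
t_1\Theta(t_1)\le\epsilon b\qquad\text{for }t_1=\kappa T\text{ and all large }b.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We shall choose first $t_*$, then $\kappa$, and then $b_0$. Put $t_1=\kappa T$ and $\tau_0=2t_*/t_1$, which is at most $1$ for large $b$. Until the last step we assume $\tau_0\le\tau\le1$.

\emph{Step 1: the medium.} Let $\tau\rho$ be the photon density in the background $(\sigma_0,\mu_0)$ under the constant illumination $\tau$. Then $L_D\rho+q\rho=0$ with $q=\sigma_0+\mu_0\tau\rho$, and $c\le\rho\le1$. By interior estimates, $A=D\rho^2$ satisfies the hypotheses above uniformly in $\tau$. Put
\[
t_0=t_*/\tau,\qquad R=t_1/t_0\ge2,\qquad \xi=h/t_0,
\]
and take $U,Z$ from Lemma \ref{lem:profile}. Define
\begin{equation}\label{medium}
u_*=\tau\rho\,U(\xi),\qquad W=D|\nabla\xi|^2\frac{U''(\xi)}{U(\xi)},\qquad
\sigma=\sigma_0,\qquad \mu=\frac{\mu_0\tau\rho+W}{u_*}.
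\end{equation}
By \eqref{ground} and \eqref{chain}, $(L_D+q)u_*=-Wu_*$. Thus $u_*$ solves \eqref{pde} for this medium with $g=\tau$.

We have $\mu\ge\mu_0$, since $U\le1$ and $W\ge0$. Lemma \ref{lem:profile}(ii), \eqref{green} and \eqref{coarea} give
\[
\|\mu-\mu_0\|_1\le C\|\xi\|_1+\frac{C}{\tau t_0}\int_0^\infty\frac{U''}{U^2}\,dt\le\frac C{t_*},
\]
with $C$ independent of $t_*$ and $\kappa$. Fix $t_*$ so large that this is at most $S/2$.

Next, $u_*\ge c\tau/R\ge c/t_1$. The function $W$ vanishes outside $\{t_0/2\le h\le2t_1\}$ and is at most $C|\nabla h|^2/h^2$. By \eqref{grad}, $\mu\le Ct_1\Theta(t_1)$, with $C$ independent of $\kappa$. Using \eqref{kappa}, fix $\kappa$ so that $\mu\le b/2$ for large $b$. From now on $R$ is comparable to $\tau T$. On the open core $E=\{\xi>R\}$, we have
\begin{equation}\label{core1}
c/T\le u_*\le C/T.
\end{equation}

\emph{Step 2: saturation in the core.} Let $g\ge\tau$. Then $w=u_g-u_*\ge0$ satisfies
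\[
(L_D+q)w=-(\mu_0\tau\rho+2W+\mu w)\,w.
\]
Put $y=w/(\tau\rho)$. Since $\mu\ge W/u_*$, identity \eqref{ground} gives
\begin{equation}\label{yineq}
L_Ay+A|\nabla\xi|^2\frac{U''(\xi)}{U(\xi)}\Big(2y+\frac{y^2}{U(\xi)}\Big)\le0.
\end{equation}
In particular, $L_Ay+c_0A|\nabla\xi|^2y^2\le0$ on $\{1<\xi<2\}$. On this set we use a barrier of Keller--Osserman type \cite{Ke,Os}. The function
\[
Y(t)=\frac6{c_0}\Big(\frac1{(t-1)^2}+\frac1{(2-t)^2}\Big)
\]
satisfies $Y''\le c_0Y^2$ on $(1,2)$ and tends to infinity at both ends. Comparison gives $y\le Y(\xi)$. Thus $y\le C$ on $\{\xi=3/2\}$, independently of $g$.

On $\{\xi>3/2\}$, the function $Z(\xi)$ is a supersolution for the linear operator $L_A+2\rho^2W$, by \eqref{chain} and Lemma \ref{lem:profile}(iii). By \eqref{yineq}, $y$ is a subsolution. Hence $y\le CZ(\xi)$ there, and
\begin{equation}\label{core2}
0\le u_g-u_*\le C\tau R^{-\beta}\le CT^{-1}R^{1-\beta}\qquad\text{on }E,\text{ for all }g\in\Gc_\tau.
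\end{equation}
For any illumination $g$ we have $u_g\le u_{\max(g,\tau)}$. Therefore
\begin{equation}\label{core3}
0\le u_g\le C/T\qquad\text{on }E,\text{ for all }g\in\Gc_0.
\end{equation}

\emph{Step 3: the perturbation.} Take a nonzero function $0\le\zeta\in C_c^\infty(E)$, and put
\[
\tilde\sigma=\sigma_0-\zeta u_*,\qquad \tilde\mu=\mu+\zeta.
\]
If $\zeta$ is small, both media belong to $\Ac_b$. By \eqref{core1},
\[
\|\tilde\mu-\mu\|_1=\|\zeta\|_1,\qquad \|\tilde\sigma-\sigma\|_1\ge cT^{-1}\|\zeta\|_1.
\]
Lemma \ref{lem:forward} gives
\begin{equation}\label{datadiff}
\|\tilde\Hc_g-\Hc_g\|_1\le2\int_E\zeta\,u_g\,|u_g-u_*|.
\end{equation}
For $g\in\Gc_\tau$, the right side is at most $CT^{-2}R^{1-\beta}\|\zeta\|_1$, by \eqref{core2} and \eqref{core3}. Since $R\ge c(1+\tau T)$, both lower bounds follow for $\tau\ge\tau_0$.

If $0\le\tau<\tau_0$, use the two media constructed for $\tau_0$. By \eqref{core1} and \eqref{core3}, the right side of \eqref{datadiff} is at most $CT^{-2}\|\zeta\|_1$ for every $g\in\Gc_0$. As $1+\tau T\le C$ in this range, the proof is complete.
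\end{proof}

\begin{remark}
The coefficients just constructed lie in $H^1(\Omega)$, because $h$ is locally in $C^1\cap H^2$ away from $x_0$ and $U''$ is Lipschitz. They satisfy $\mu,\tilde\mu\ge\mu_0$, and $\tilde\sigma$ is as close to $\sigma_0$ as we wish. Theorem \ref{th:lower} therefore also holds within the admissible sets of \cite{GMR}, whenever their lower bounds are below the background values. We do not claim that the $H^1$ norms stay bounded as $b\to\infty$.
\end{remark}

\begin{remark}
Suppose that each datum is known up to an $L^1$ error $\delta$. Any medium in $\Ac_b$ that fits the data to this accuracy recovers $\mu$ with error at most $2K_\mu\delta$. Conversely, if $\delta$ is small in terms of $b$ and $\tau$, we can scale $\zeta$ so that our bound for \eqref{datadiff} equals $\delta$. The same data are then consistent with both media. Every reconstruction method using illuminations from $\Gc_\tau$ makes an error of at least $cT^2(1+\tau T)^{\beta-1}\delta$ in $\mu$ on one of them.
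\end{remark}

\section{Results for high single-photon contrast}\label{sec:single}

Two-photon absorption weakens as the light fades, but single-photon absorption does not. A sparse single-photon absorber can therefore cast a much darker shadow. We bound it by the level set iteration of De Giorgi and Stampacchia \cite{St}.

\begin{lemma}\label{lem:linear}
Let $m$ satisfy \eqref{sparse}, and let $L_Du+mu=0$ with $u=1$ on $\partial\Omega$. Then $u\ge e^{-C\sqrt T}$.
\end{lemma}

\begin{proof}
Put $\phi=-\log u\ge0$ and $E_k=\{\phi>k\}$ for $k\ge0$. Testing with $(1/u-e^k)_+$ gives
\begin{equation}\label{level}
\int_{E_k}D|\nabla\phi|^2\le\int_{E_k}m\le M\min(1,b|E_k|).
\end{equation}
By \eqref{sob}, $\|\phi\|_{2p}\le C\sqrt p$. Let $k_0$ be a large constant times $\sqrt T$. Chebyshev's inequality gives $|E_{k_0}|\le b^{-1}$ if $n=3$, and $|E_{k_0}|\le b^{-2}$ if $n=2$. In both cases $b^3|E_{k_0}|^2\le T^3$.

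For $l>k$, \eqref{level} and the $L^6$ inequality in \eqref{sob} give
\[
|E_l|\le C_2(l-k)^{-6}b^3|E_k|^3.
\]
Set $k_{j+1}=k_j+(2C_2)^{1/6}2^{-j/3}\sqrt T$. By induction, $|E_{k_j}|\le2^{-j}|E_{k_0}|$. Hence $\phi\le\lim_jk_j\le C\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:single}]
Let $(\sigma,\mu)\in\Bc_b$ and $\tau=1$. The functions $u_2$ and $u_2-u_1$ solve linear equations with potentials $\sigma+\mu u_2$ and $\sigma+\mu(u_1+u_2)$. These satisfy \eqref{sparse}, since $u_j\le C$. Both functions have boundary values at least $c$, so both are at least $e^{-C\sqrt T}$ by Lemma \ref{lem:linear} and comparison. Lemma \ref{lem:alg} with $P=Q=e^{C\sqrt T}$, together with Lemma \ref{lem:pot}, gives the upper bound.

For the lower bound, use \eqref{chain}--\eqref{kappa} with $A=D$. Put $t_1=\kappa T$, $\xi=h/t_1$ and $k=\sqrt{St_1/2}$, and define
\[
\sigma=\sigma_0+k^2D|\nabla\xi|^2\mathbf 1_{\{1<\xi<2\}},\qquad\mu=\mu_0.
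\]
Then $\|\sigma-\sigma_0\|_1=k^2/t_1=S/2$. Also $\sigma\le Ct_1\Theta(t_1)\le b/2$ for a suitable constant $\kappa$ and large $b$.

Every density satisfies $L_Du_g+\mu_0u_g^2\le0$. Since $D$ is Lipschitz, a large constant multiple of $(4r_0^2-|x-x_0|^2)^{-2}$ is a supersolution of $L_Du+\mu_0u^2=0$ on the double of $B$. It tends to infinity at the boundary of that ball. Thus $u_g\le C$ on $B$ for all $g\in\Gc_0$.

On $\{\xi>1\}\subset B$, the function $\cosh(k(2-\xi)_+)/\cosh k$ is a supersolution for $L_D+\sigma$ with boundary value $1$, and $u_g$ is a subsolution. Hence $u_g\le Ce^{-k}$ on $\{\xi>2\}$.

Add to both $\sigma$ and $\mu$ a small nonzero smooth function $\zeta\ge0$ supported in $\{\xi>2\}$. The new medium lies in $\Bc_b$. By Lemma \ref{lem:forward}, every datum changes by at most $Ce^{-k}\|\zeta\|_1$ in $L^1$. So $K_\sigma(\Bc_b,\Gc_0)$ and $K_\mu(\Bc_b,\Gc_0)$ are at least $ce^k$. Since $k$ is a constant multiple of $\sqrt T$, the lower bound follows for large $b$.
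\end{proof}

\section{Conclusions}\label{sec:concl}

For bounded single-photon absorption and sparse two-photon absorption of height at most $b$, we have found the best $L^1$ stability constants of 2P-PAT, up to constant factors, in dimensions two and three. With a fixed ordered pair of positive illuminations, the constant for $\mu$ has order $T^{(1+\sqrt{17})/2}$. Dimming the pair reduces it to $T^2$, which no choice of illuminations can improve. High contrast in $\sigma$ makes both constants grow faster than every power of $T$. These results concern worst-case absolute errors in $L^1$, with $D$ and $\Gamma$ known. They do not address random noise, other norms, or classes with a uniform $H^1$ bound.

\begin{thebibliography}{99}
\bibitem{BU} G. Bal and G. Uhlmann, Inverse diffusion theory of photoacoustics, \emph{Inverse Problems} 26 (2010), 085010.
\bibitem{BRZ} P. Bardsley, K. Ren and R. Zhang, Quantitative photoacoustic imaging of two-photon absorption, \emph{J. Biomed. Opt.} 23 (2018), 016002.
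\bibitem{BS} H. Brezis and W. A. Strauss, Semi-linear second-order elliptic equations in $L^1$, \emph{J. Math. Soc. Japan} 25 (1973), 565--590.
\bibitem{DFP} B. Devyver, M. Fraas and Y. Pinchover, Optimal Hardy weight for second-order elliptic operator: an answer to a problem of Agmon, \emph{J. Funct. Anal.} 266 (2014), 4422--4489.
\bibitem{DBR} A. Dey, A. Borz\`i and S. Roy, A high contrast and resolution reconstruction algorithm in quantitative photoacoustic tomography, arXiv:2401.17569.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{GV} A. Grigor'yan and I. Verbitsky, Pointwise estimates of solutions to semilinear elliptic equations and inequalities, \emph{J. Anal. Math.} 137 (2019); arXiv:1511.03188.
\bibitem{GMR} M. Gupta, R. K. Mishra and S. Roy, A sparsity-based nonlinear reconstruction method for two-photon photoacoustic tomography, arXiv:2006.16012.
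\bibitem{Ke} J. B. Keller, On solutions of $\Delta u=f(u)$, \emph{Comm. Pure Appl. Math.} 10 (1957), 503--510.
\bibitem{LRZ} R.-Y. Lai, K. Ren and T. Zhou, Inverse transport and diffusion problems in photoacoustic imaging with nonlinear absorption, \emph{SIAM J. Appl. Math.} 82 (2022); arXiv:2107.08118.
\bibitem{LSW} W. Littman, G. Stampacchia and H. F. Weinberger, Regular points for elliptic equations with discontinuous coefficients, \emph{Ann. Scuola Norm. Sup. Pisa} (3) 17 (1963), 43--77.
\bibitem{Mo} J. Moser, On Harnack's theorem for elliptic differential equations, \emph{Comm. Pure Appl. Math.} 14 (1961), 577--591.
\bibitem{Os} R. Osserman, On the inequality $\Delta u\ge f(u)$, \emph{Pacific J. Math.} 7 (1957), 1641--1647.
\bibitem{RZ} K. Ren and R. Zhang, Nonlinear quantitative photoacoustic tomography with two-photon absorption, \emph{SIAM J. Appl. Math.} 78 (2018); arXiv:1608.03581.
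\bibitem{RZh} K. Ren and Y. Zhong, Forward and inverse problems of a semilinear transport equation, arXiv:2509.06183.
\bibitem{St} G. Stampacchia, Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus, \emph{Ann. Inst. Fourier} 15 (1965), 189--257.
\end{thebibliography}

\end{document}
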